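\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\capacity}{cap}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Dynamic Flows in Slightly Leaky Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
When capacities depend on time and flow cannot wait at vertices, the
maximum dynamic flow problem is NP-hard, and all optimal flows and cuts
may change exponentially often. We ask whether these effects survive a
small perturbation of the network. Hardness and exponential cuts do
survive if only the capacities of existing edges are perturbed. This
changes once vertices may \emph{leak}, that is, gain flow from the source
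or lose flow to the target at a small rate.

Consider a network with $m$ edges, $k$ capacity changes and capacities at
most $U$. If all non-terminal vertices get the same constant leak, drawn
uniformly from an interval of length $\sigma$, then the minimum cut is
almost surely unique and has at most $(4m+2k)U/\sigma$ changes in
expectation. This holds for all real transit times and time horizons, and
it is tight up to a constant factor. For integer times, we also give a
deterministic algorithm that chooses time-dependent leaks of rate at most
$\eps$ and returns an exact maximum flow and minimum cut of the resulting
network. Its running time, and thus the number of changes of both
solutions, is polynomial in $U/\eps$ and the binary input size.
\end{abstract}

\section{Introduction}

A dynamic flow, or flow over time, moves through a network whose edges
take time to traverse. If the network itself never changes, one static
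flow computation yields a maximum dynamic flow, by a classical result of
Ford and Fulkerson~\cite{FF}. The optimal solutions are then easy to
describe. Each edge changes its flow rate polynomially often, and there is
a minimum cut in which each vertex changes sides at most once.

For capacities that vary over time, much depends on whether flow can wait
at vertices. With unlimited storage, piecewise constant capacities can be
handled in polynomial time by the methods of Hoppe and Tardos~\cite{HT}.
Chawla and Sheridan~\cite{CS} improve the dependence on the number of
changes when all transit times are equal. Without storage, which is our
setting, the time-expanded network gives a pseudo-polynomial algorithm.
Condensing it leads to approximation schemes for static
networks~\cite{FS}, which round the transit times and relax the time
horizon. Bl\"asius, Feilhauer and Westenfelder~\cite{BFW} proved that one
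capacity change suffices for weak NP-hardness. They also studied the
\emph{complexity} of a flow or cut, meaning its number of changes, and
found networks with one capacity change in which all maximum flows and
minimum cuts have exponential complexity. With several changes it is
NP-hard even to decide whether any flow can be sent; see
Zeitz~\cite{Zeitz} and the discussion in~\cite{CS}.

Lower bounds of this kind can depend on precisely tuned input. There are
two established ways to test this. Smoothed analysis~\cite{ST} perturbs
the input at random. For example, it explains the good behavior of the
successive shortest path algorithm~\cite{BCMRR}. A certified
algorithm~\cite{MM} chooses a small perturbation itself and solves the
perturbed input exactly. We are not aware of results of either type for
dynamic flows with time-dependent capacities.

In this paper, we ask which perturbations remove the effects found
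in~\cite{BFW}. Perturbing the existing edges is not enough: hardness and
exponentially complex cuts persist even if every capacity may be changed
by a small constant fraction of the largest one. We therefore also allow
\emph{leaks}, which are edges of small capacity from the source to a vertex
or from a vertex to the target. They amount to a perturbation of the flow
conservation constraints.

Our structural result is a single inequality. Give every non-terminal
vertex the same constant leak $\lambda$. Then the complexity of the
minimum cut, integrated over all $\lambda\in\R$, is at most twice the total
variation of the capacities. The inequality holds for arbitrary real
transit times, and neither they nor the time horizon appear in it. Thus
exponentially complex cuts are confined to a set of leak rates whose
measure is exponentially small relative to the largest capacity $U$. If
$\lambda$ is uniform on an interval whose length is a fixed fraction of
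$U$, the expected complexity is linear in the number of edges and capacity
changes. Independent leaks at the vertices give a polynomial bound.

Our algorithmic result is a certified algorithm for integer times. It
finds time-dependent leaks of rate at most $\eps$, together with an exact
maximum flow and minimum cut of the leaky network, in time polynomial in
$U/\eps$ and the binary input size. The bound $\eps$ holds at every vertex
at every moment, so short-lived features of the input are not averaged
away. Two consequences concern the original network. We can find a flow of
at least the optimal value that meets the time horizon and flow
conservation exactly and exceeds capacities by at most an additive $\eps$.
And if some minimum cut stays minimum under a constant leak $\eps$, we can
compute that cut exactly.

Both results use a function, which we call pressure, whose level sets are
the minimum cuts for all $\lambda$ at once. In static networks it is well
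known from lexicographically optimal bases, parametric flows and total
variation denoising~\cite{Fujishige,GGT,CD}. We bound its variation over
time by combining an $L^1$ contraction with translation invariance, an
argument borrowed from scalar conservation laws~\cite{CM}. To approximate
it, we use local balancing in the spirit of Awerbuch and
Leighton~\cite{AL}, rounding with hysteresis~\cite{KP}, and region
growing~\cite{LR}. We then turn approximate solutions into an exact
certificate in logarithmically many rounds. Algorithms for fair
cuts~\cite{LNPS} follow a similar plan in static graphs. The new difficulty
is that our graph has exponential size, so the description of the current
solution must not grow by even a constant factor per round.

We note that the two results use different perturbations. For random
leaks, we bound the complexity of the cut, but neither the complexity of
the flow nor the time needed to find the cut. In particular, we do not
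prove smoothed polynomial running time.

\section{Preliminaries}

We use the model of~\cite{BFW} with a finite time horizon $T$. A network
$G$ is a directed graph $(V,E)$, possibly with loops and parallel edges,
with a source $s$ and a target $t$. The other $n\ge1$ vertices are
\emph{inner}. Each of the $m\ge 1$ edges has a transit time $\tau_e\ge0$
and a piecewise constant capacity $u_e$ with values in $[0,U]$. There are
$k$ capacity changes in total. We treat $u_e$ as a function on $\R$ that
vanishes outside $[0,T-\tau_e)$. All sets and functions are measurable, and
we ignore sets of measure zero. We write $z^+=\max\{z,0\}$ and
$z^-=(-z)^+$.

A \emph{site} is a pair $(v,\Theta)\in V\times\R$. For each time $\Theta$,
an edge $e=(v,w)$ gives an \emph{arc} of capacity $u_e(\Theta)$ from
$(v,\Theta)$ to $(w,\Theta+\tau_e)$. Integrals over sites or arcs sum over
vertices or edges and integrate over time. Let $X$ be the set of inner
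sites with $\Theta\in[0,T)$. Its measure is $|X|=nT$.

A \emph{pseudoflow} $f$ consists of functions $0\le f_e\le u_e$. Its net
inflow is
\[
\partial f(v,\Theta)\coloneqq\sum_{e=(w,v)}f_e(\Theta-\tau_e)
 -\sum_{e=(v,w)}f_e(\Theta).
\]
For every set $D$ of sites,
\begin{equation}\label{eq:div}
\int_D\partial f=\int_{\text{arcs entering }D}f-\int_{\text{arcs leaving }D}f .
\end{equation}
We call $f$ a \emph{flow} if $\partial f=0$ at all inner sites. Its
\emph{value} is the integral of $\partial f$ over the sites of $t$.

A \emph{cut} is a set $S$ of sites that contains all sites of $s$ and none
of $t$. We write $\bar S$ for its complement and identify cuts that agree
on $X$. Its capacity $\capacity(S)$ is the integral of $u$ over the arcs
leaving $S$. A pseudoflow is \emph{tight} for $S$ if it saturates these
arcs and vanishes on the arcs entering $S$. By~\eqref{eq:div}, every
pseudoflow satisfies
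\begin{equation}\label{eq:weak}
\capacity(S)\ge\int_{\bar S}\partial f,
\qquad\text{with equality if $f$ is tight for $S$.}
\end{equation}
For a flow, the right side is its value. So if a flow is tight for a cut,
both are optimal.

The \emph{complexity} $\ch(S)$ counts how often vertices change sides
during $(0,T)$. The complexity of a flow counts the changes of the
functions $f_e$. Let $\ch(G)$ be the least complexity of a minimum cut of
$G$, which may be infinite.

We write $\var(\varphi)$ for the (essential) total variation of a function
$\varphi$ on $\R$. If $\varphi$ is piecewise constant, this is the sum of
the heights of its jumps. For functions on sites, $\var$ and
$\|\cdot\|_1$ are summed over the inner vertices only. For a set $A$ of
sites let $\var(A)\coloneqq\var(\one_A)$, so that $\ch(S)\le\var(S)$. We
need two standard identities for integrable $\varphi$, the second being
the coarea formula~\cite[Chapter~3]{AFP}:
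\begin{equation}\label{eq:bv}
\var(\varphi)=\lim_{h\downarrow0}\frac{\|\varphi(\cdot+h)-\varphi\|_1}{h}
=\int_\R\var(\{\varphi>\lambda\})\,d\lambda .
\end{equation}
Our bounds are stated in terms of the total variation of the capacities,
\[
W\coloneqq\sum_{e\in E}\var(u_e)\le(2m+k)U .
\]

A \emph{leak} $\ell$ assigns a piecewise constant function
$\ell_v\colon[0,T)\to\R$ to each inner vertex $v$. We extend it by zero to
$\R$. The network $G[\ell]$ has, for each such $v$, an additional edge
$(v,t)$ of capacity $\ell_v^+$ and an additional edge $(s,v)$ of capacity
$\ell_v^-$, both with transit time zero. The capacity of a cut in $G[\ell]$
is
\begin{equation}\label{eq:leak}
\capacity_\ell(S)=\capacity(S)-\int_{X\setminus S}\ell+\int_X\ell^+ .
\end{equation}
A number $\lambda$ also denotes the leak that equals $\lambda$ on all of
$X$. The parameters $m$, $k$, $U$ and $W$ always refer to $G$.

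\section{The Complexity of Minimum Cuts}

In this section, all times may be arbitrary real numbers. We first define
the pressure and bound its variation. This gives our bounds for random
leaks. We then show that the bounds are tight and that they fail without
leaks.

\subsection{Pressure}

The idea is to drop flow conservation and to let flow run from sites with
a large surplus to sites with a smaller one, as far as the capacities
permit. A \emph{supply} $g$ assigns a piecewise constant function of
bounded support to each inner vertex and constants $g_s,g_t$ to the
terminals. We view it as a function on sites.

\begin{definition}
A function $p$ on the sites is a \emph{pressure} for the supply $g$ if
there is a pseudoflow $f$, its \emph{witness}, with the following
properties.
\begin{itemize}
\item We have $p=g+\partial f$ at inner sites and $p=g$ at the sites of $s$
and $t$.
\item An arc from $x$ to $y$ is saturated if $p(x)>p(y)$ and carries no
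flow if $p(x)<p(y)$.
\end{itemize}
\end{definition}

The next two lemmas use the time horizon only through the fact that the
capacities have bounded support.

\begin{lemma}\label{lem:exist}
Every supply has a pressure.
\end{lemma}
\begin{proof}
The pseudoflows form a closed, bounded and convex subset of $L^2$. Hence
the continuous convex function
\[
\frac12\int_{\text{inner sites}}(g+\partial f)^2
+\int_{\text{sites of }s,t}g\,\partial f
\]
has a minimizer $f$ among them. Define $p$ by the first property. The
gradient of the objective on an arc from $x$ to $y$ is $p(y)-p(x)$. Thus
$\int(p(y)-p(x))(\hat f-f)\ge0$ for every pseudoflow $\hat f$. Choose
$\hat f=u$ where $p(x)>p(y)$, $\hat f=0$ where $p(x)<p(y)$, and $\hat f=f$
elsewhere. The integrand is then nowhere positive, so it vanishes. This is
the second property.
\qed
\end{proof}

A minimum cut can react drastically to a small change of the input. The
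pressure cannot.

\begin{lemma}\label{lem:compare}
Fix the graph and the transit times. Let $p$ be a pressure for capacities
$u$ and supply $g$, and let $p'$ be one for $u'$ and $g'$. If
$g_s\le g'_s$ and $g_t\le g'_t$, then
\[
\|(p-p')^+\|_1\le\|(g-g')^+\|_1+\|u-u'\|_1 .
\]
\end{lemma}
\begin{proof}
Let $f$ and $f'$ be witnesses. The set $D=\{p>p'\}$ contains only inner
sites. By~\eqref{eq:div},
\[
\int_D(p-p')=\int_D(g-g')+\int_{\text{entering }D}(f-f')
+\int_{\text{leaving }D}(f'-f).
\]
If an arc from $x$ to $y$ leaves $D$, then $p(x)-p(y)>p'(x)-p'(y)$. So the
left side of this inequality is positive or its right side is negative.
Hence $f=u$ or $f'=0$ on this arc, and in both cases $f'-f\le|u-u'|$. If
the arc enters $D$, the inequality is reversed. Then $f=0$ or $f'=u'$,
which gives $f-f'\le|u-u'|$. No arc both enters and leaves $D$, and the
claim follows.
\qed
\end{proof}

For fixed capacities, Lemma~\ref{lem:compare} shows that the pressure is
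unique and that it is \emph{monotone}: $g\le g'$ implies $p\le p'$. We now
compare the network with a copy of itself that is shifted in time.

\begin{lemma}\label{lem:var}
The pressure $p$ for a supply $g$ satisfies $\var(p)\le2W+\var(g)$.
\end{lemma}
\begin{proof}
Let $u'$, $g'$ and $p'$ be the shifts of $u$, $g$ and $p$ by $h$. Since
transit times are constant, $p'$ is the pressure for $u'$ and $g'$.
Applying Lemma~\ref{lem:compare} in both directions gives
$\|p-p'\|_1\le\|g-g'\|_1+2\|u-u'\|_1$. Divide by $h$ and
use~\eqref{eq:bv}.
\qed
\end{proof}

\subsection{Simple Cuts for Most Leaks}

It remains to identify the level sets of the pressure with minimum cuts.

\begin{theorem}\label{thm:integral}
Let $G$ be a network and $\ell$ a leak. For all but countably many
$\lambda\in\R$, the minimum cut of $G[\ell+\lambda]$ is unique. Moreover,
\[
\int_\R\ch(G[\ell+\lambda])\,d\lambda\le2W+\var(\ell).
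\]
\end{theorem}
\begin{proof}
Fix $R>0$. Let $p$ be the pressure for the supply with $g=-\ell$ at inner
sites, $g_s=R$ and $g_t=-R$, and let $f$ be a witness. For $|\lambda|<R$,
the set $S_\lambda=\{p>\lambda\}$ is a cut for which $f$ is tight.
By~\eqref{eq:weak} and~\eqref{eq:leak}, every cut $S$ satisfies
\[
\capacity_{\ell+\lambda}(S)\ge C_\lambda+\int_{X\setminus S}(\partial f-\ell-\lambda)
=C_\lambda+\int_{X\setminus S}(p-\lambda),
\]
where $C_\lambda$ does not depend on $S$. The cut $S_\lambda$ attains
equality and minimizes the right side. So it is a minimum cut, and every
minimum cut $S$ of $G[\ell+\lambda]$ satisfies
\begin{equation}\label{eq:sandwich}
\{p>\lambda\}\subseteq S\subseteq\{p\ge\lambda\}\qquad\text{on }X.
\end{equation}
Only countably many of the sets $X\cap\{p=\lambda\}$ have positive
measure, which proves uniqueness. By~\eqref{eq:bv} and
Lemma~\ref{lem:var},
\[
\int_{-R}^R\ch(S_\lambda)\,d\lambda\le\var(p)\le2W+\var(\ell).
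\]
Now let $R$ tend to infinity.
\qed
\end{proof}

The integrand is measurable, even jointly in separate constant leaks at
the $n$ inner vertices. Indeed, the cuts of complexity at most $K$ form a
compact set in $L^1$. So the constant leaks for which one of them is
minimum form a closed set.

\begin{corollary}\label{cor:smoothed}
If $\lambda$ is uniform on an interval of length $\sigma$, then
\[
\mathbb E\,\ch(G[\lambda])\le\frac{2W}{\sigma}\le\frac{(4m+2k)U}{\sigma}.
\]
If the inner vertices get independent constant leaks $\xi_v$, each uniform
on $[0,\sigma]$, then $\mathbb E\,\ch(G[\xi])\le2nW/\sigma+2n^2$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:integral} with $\ell=0$. For the
second, write $\xi=\zeta+\lambda$ with $\lambda=\min_v\xi_v$. Then $\zeta$
lies on one of the $n$ facets of $[0,\sigma]^n$ that contain the origin,
and for each facet this change of variables has Jacobian $1$. As a leak,
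$\zeta$ has variation at most $2n\sigma$. Integrating first over $\lambda$
bounds the expectation by
$\sigma^{-n}\cdot n\sigma^{n-1}\cdot(2W+2n\sigma)$.
\qed
\end{proof}

If the edges of $G$ are perturbed as well, independently of the leaks, the
corollary applies after conditioning on their capacities. The theorem also
yields simple cuts of nearly minimum capacity in $G$ itself.

\begin{corollary}
For every $K>0$, every network has a cut of complexity at most $K$ whose
capacity exceeds the minimum by at most $nTW/K$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:integral}, some $\lambda$ with $|\lambda|\le W/K$ has
$\ch(G[\lambda])\le K$. By~\eqref{eq:leak}, the leak $\lambda$ changes the
difference between the capacities of two cuts by at most $|\lambda|nT$.
\qed
\end{proof}

\subsection{Complex Cuts Despite Perturbation}

The following example shows that the first bound of
Corollary~\ref{cor:smoothed} is tight up to a constant factor. It applies
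even if the leaks may depend on time and are chosen to make the cut
simple.

\begin{proposition}\label{prop:tight}
For all integers $i\ge1$ and $r\ge2$, there is a network with $U=1$,
$m=3i$, $k=2i$ and $W=6i$ such that $\ch(G[\ell])=i(2r-1)$ for every leak
with $|\ell|<1/r$.
\end{proposition}
\begin{proof}
Let $T=2r$ and take $i$ inner vertices. Each such vertex $v$ has a loop of
capacity $1$ and transit time $2$. It also has edges $(s,v)$ and $(v,t)$ of
transit time zero. Their capacity is $1$ during $[0,1)$ and $[T-1,T)$,
respectively, and zero otherwise.

For $\Theta\in[0,1)$, the $r$ sites of $v$ at the times
$\Theta,\Theta+2,\dots$ form a path that starts at $s$. Those at the times
$\Theta+1,\Theta+3,\dots$ form a path that ends at $t$. Putting all paths
of the first kind into $S$ and all others into $\bar S$ cuts no arc of
positive capacity in $G$. Any other assignment of one path cuts an arc of
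capacity $1$ and saves less than $r\cdot 1/r$ on the leaks. So this is the
only minimum cut, and each inner vertex changes sides at the times
$1,\dots,2r-1$.
\qed
\end{proof}

Next we show that leaks cannot be replaced by a perturbation of the
existing edges. An \emph{edge perturbation} of $G$ replaces each $u_e$ by
any nonnegative function that differs from it by at most $1/4$ throughout
$[0,T-\tau_e)$. In particular, it may open edges that were closed. We use
the chains of parallel edges from~\cite{BFW} and add two vertices that
shield them from the perturbation.

\begin{theorem}\label{thm:robust}
The following holds for acyclic networks with integer times, capacities in
$\{0,1,3\}$ and at most three capacity changes. For every $j\ge1$, there is
such a network with $O(j)$ edges for which every minimum cut of every edge
perturbation has complexity at least $2^j$. Moreover, it is NP-hard to find
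a cut that is minimum for some edge perturbation of a given such network.
\end{theorem}
\begin{proof}
Take a subset sum instance with positive integers $b_1,\dots,b_r$ and
target $B\le\sum_ib_i$, and let $T=1+\sum_ib_i$. For $i=1,\dots,r$, join
$v_{i-1}$ to $v_i$ by two edges with transit times $0$ and $b_i$. Add
vertices $a,z$ and edges $(a,v_0)$ and $(v_r,z)$. We call the edges so far
\emph{middle edges}. Finally, add $(s,a)$, $(a,t)$, $(s,z)$ and $(z,t)$.
The edge $(s,a)$ has capacity $3$ during $[0,1)$, the edge $(z,t)$ has
capacity $3$ during $[B,B+1)$, and both are closed otherwise. All remaining
capacities are $1$ and all remaining transit times are $0$.

Let $S$ be a minimum cut of an edge perturbation. During $[0,1)$, moving
$a$ into $S$ saves at least $11/4$ per unit of time and costs at most
$2\cdot5/4$. At other times, moving $a$ out of $S$ saves at least $3/4$ and
costs at most $1/4$. So $a$ is in $S$ exactly during $[0,1)$.
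Symmetrically, $z$ is in $\bar S$ exactly during $[B,B+1)$. This fixes the
contribution of all edges except the middle ones, whose capacities are at
least $3/4$.

If some subset has sum $B$, then for each $\Theta\in[0,1)$ a path of middle
arcs leads from $(a,\Theta)\in S$ to $(z,B+\Theta)\in\bar S$. Hence a middle
edge contributes to the capacity of $S$. If no subset has sum $B$, we can
put into the cut exactly those sites of the $v_i$ that are reachable from
the sites of $a$ in $[0,1)$. Then no middle edge contributes, so none
contributes to $S$ either. Thus $S$ reveals the answer to the subset sum
instance.

For the first claim, take the numbers $2,4,\dots,2^j,2,4,\dots,2^j$ and the
odd target $B=2^{j+1}-1$. No middle edge contributes to $S$. Let
$0\le i<2^{j+1}$. If $i$ is even, the sites of $v_j$ in $[i,i+1)$ are
reachable from sites of $a$ in $S$, so they lie in $S$. If $i$ is odd, they
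reach sites of $z$ in $\bar S$, so they lie in $\bar S$. Hence $v_j$
changes sides at least $2^{j+1}-1$ times.
\qed
\end{proof}

\section{Computational Complexity}

We now assume \emph{integer times}: the time horizon, the transit times and
the times of the capacity changes are integers, given in binary.
Capacities are rational. In the lemmas and proofs we scale them so that
$U=1$. We first approximate the pressure at all sites simultaneously. We
then modify the supply until the values of the pressure avoid an interval.
At that point the approximation gives an exact solution.

A \emph{step function} is constant on each interval $[i,i+1)$ with
$i\in\mathbb Z$ and vanishes outside $[0,T)$. For functions on sites, this
is required at the inner vertices. We store step functions as lists of
their changes. The pressure for a step supply is a step function with a
step witness, because the proof of Lemma~\ref{lem:exist} can be carried
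out over step pseudoflows. We may therefore treat $[i,i+1)$ as a single
time $i$. Then $X$ has $nT$ sites, integrals are sums, and
$\var(\varphi)=\|\varphi(\cdot+1)-\varphi\|_1$. Each site is incident with
at most $d\coloneqq2m$ arcs. We set
$\Lambda\coloneqq\lfloor\log_2(nT)\rfloor+1$, so that $2^\Lambda>|X|$.

\subsection{Approximating the Pressure}

A function of small variation can still have exponentially many tiny
jumps. Rounding to the nearest grid point may turn all of them into large
jumps, so we round with hysteresis instead. The \emph{lazy rounding} $\psi$
of a step function $\varphi$ with grid $\kappa>0$ is zero before time $0$.
For $i\ge0$, the value $\psi(i)$ is whichever of
$\kappa\lfloor\varphi(i)/\kappa\rfloor$ and
$\kappa\lceil\varphi(i)/\kappa\rceil$ is closer to $\psi(i-1)$. Then
$|\psi-\varphi|<\kappa$, and $\psi$ changes only when $\varphi$ does. So one
pass over the changes of $\varphi$ computes it. Functions on sites are
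rounded separately at each inner vertex.

\begin{lemma}\label{lem:lazy}
Let $\psi$ be the lazy rounding of $\varphi$ with grid $\kappa$, and let
$\varphi'$ be a step function with $|\varphi'-\varphi|\le\delta$. For every
integer $j$,
\[
\var(\{\psi>j\kappa\})\le\var(\{\varphi'>\lambda\})
\qquad\text{whenever } j\kappa+\delta<\lambda<(j+1)\kappa-\delta .
\]
In particular, $\var(\psi)\le\var(\varphi)$.
\end{lemma}
\begin{proof}
If $\psi$ rises above $j\kappa$ at time $i$, then
$\varphi(i)\ge(j+1)\kappa$ and hence $\varphi'(i)>\lambda$. If $\psi$ falls
from above $j\kappa$ to at most $j\kappa$, then $\varphi(i)\le j\kappa$ and
hence $\varphi'(i)<\lambda$. So the indicators of the two sets agree right
after each change of the first one. They also agree before time $0$. Thus
the second changes at least as often as the first. For the last claim,
take $\varphi'=\varphi$ and $\delta=0$ and integrate over $\lambda$.
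\qed
\end{proof}

We now run a local balancing process on the exponentially large network of
sites. The variation stays bounded in every step, which lets us store the
iterates.

\begin{lemma}\label{lem:approx}
Let $g$ be a rational step supply with $|g|\le1$ and pressure $p$, and let
$0<\delta\le1$ be rational. In time polynomial in the input size and
$1/\delta$, we can compute a step function $q$ that equals $g$ at the
terminals and a step pseudoflow $f$ such that
\begin{enumerate}
\item[(a)] $|q-p|\le\delta$ at all sites,
\item[(b)] $|g+\partial f-q|\le\delta$ at all inner sites, and
\item[(c)] an arc from $x$ to $y$ is saturated if $q(x)\ge q(y)+\delta$ and
carries no flow if $q(x)\le q(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $\eta=\delta^2/(8d\Lambda)$, $h=\eta/(d+1)$ and $\kappa=\delta h^2/16$.
All functions $q$ below equal $g$ at the terminals. Let $F(q)$ be the
pseudoflow that sends
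\[
\min\{u,\ (q(x)-q(y))^+/\eta\}
\]
along an arc of capacity $u$ from $x$ to $y$. At inner sites, define
\[
\rho(q)=g+\partial F(q)-q\qquad\text{and}\qquad\Phi(q)=q+h\rho(q).
\]
We start with $q_0=0$ at the inner sites and let $q_{i+1}$ be the lazy
rounding of $\Phi(q_i)$ with grid $\kappa$. After
$\lceil h^{-1}\log_2(8/(\delta h))\rceil$ steps, we return the last iterate
$q$ and $f=F(q)$. Property~(c) holds because $\eta\le\delta$ and $u\le1$.

We first show that $\Phi$ is a contraction. Consider $q,q'$ and let
$z=q-q'$, which vanishes at the terminals. On an arc $a$ from $x$ to $y$ we
have $F(q)-F(q')=c_a(z(x)-z(y))$ for some $c_a\in[0,1/\eta]$. Hence
\[
(\Phi(q)-\Phi(q'))(x)=\Bigl(1-h-h\sum_ac_a\Bigr)z(x)+h\sum_ac_az(y_a),
\]
where $a$ ranges over the arcs at $x$ and $y_a$ is the other end of $a$.
The coefficients are nonnegative, since $h(1+d/\eta)\le1$. On the inner
sites they form a symmetric matrix with row sums at most $1-h$. So $\Phi$
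contracts both $\|\cdot\|_1$ and $\|\cdot\|_\infty$ by the factor $1-h$.

Next we bound the running time. Replacing $u,g$ by $u',g'$ changes
$\Phi(q)$ by at most $h(\|g-g'\|_1+2\|u-u'\|_1)$ in the norm
$\|\cdot\|_1$. Comparing $q,u,g$ with their shifts by one time unit
therefore gives
\[
\var(\Phi(q))\le(1-h)\var(q)+h\,(2W+\var(g)).
\]
By Lemma~\ref{lem:lazy} and induction, $\var(q_i)\le2W+\var(g)$ for all
$i$. The values of $q_i$ at inner sites are multiples of $\kappa$. So $q_i$
has at most $(2W+\var(g))/\kappa$ changes, and its values have polynomial
bit length. Each step thus takes polynomial time, by shifting and merging
lists of changes.

For~(b), let $e_i=\|\Phi(q_i)-q_i\|_\infty$. Then $e_0\le h(1+d)\le1$ and
\[
e_{i+1}\le\|\Phi(q_{i+1})-\Phi(q_i)\|_\infty+\kappa
\le(1-h)(e_i+\kappa)+\kappa .
\]
Hence $e_i\le(1-h)^i+2\kappa/h$, which is at most $\delta h/4$ for the last
iterate. So the output satisfies $|\rho(q)|\le\delta/4$.

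For~(a), let $f^*$ be a witness for $p$ and now put $z=q-p$. This function
vanishes outside $X$ and equals $\partial f-\partial f^*-\rho(q)$ on $X$.
Let $D_r=\{z>r\}$. For $r\ge\delta/2$, equation~\eqref{eq:div} gives
\begin{equation}\label{eq:grow}
\frac\delta4|D_r|\le\int_{\text{entering }D_r}(f-f^*)
+\int_{\text{leaving }D_r}(f^*-f).
\end{equation}
Consider an arc from $x$ to $y$. If $f>f^*$ on it, then $q(x)>q(y)$ and
$p(x)\le p(y)$. So $z(x)>z(y)$, and the arc does not enter $D_r$. If
$f^*>f$ on it, then $p(x)\ge p(y)$ and $q(x)-q(y)<\eta$, so
$z(y)>z(x)-\eta$. If such an arc leaves $D_r$, it therefore ends in
$D_{r-\eta}\setminus D_r$, which is a subset of $X$. Thus the right side
of~\eqref{eq:grow} is at most $d\,|D_{r-\eta}\setminus D_r|$, and
\[
|D_{r-\eta}|\ge\Bigl(1+\frac{\delta}{4d}\Bigr)|D_r| .
\]
Starting from $r=\delta$, we can apply this at least
$\delta/(2\eta)=4d\Lambda/\delta$ times. We obtain
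$|X|\ge2^\Lambda|D_\delta|$, so $D_\delta$ is empty. The same argument for
the sets $\{z<-r\}$, with the roles of entering and leaving arcs
exchanged, shows $z\ge-\delta$.
\qed
\end{proof}

\subsection{Opening a Gap}

Suppose that $p$ takes no value in some interval much longer than
$\delta$. Then the pseudoflow of Lemma~\ref{lem:approx} is tight for the
cut above this interval. To create such a gap, we would like to raise the
supply on a level set of $p$. We know the level sets only approximately,
but the next lemma confines the damage to the sites near the threshold.

\begin{lemma}\label{lem:raise}
Let $p$ be the pressure for a step supply $g$, and let $L>0$ and
$0\le\alpha<\beta$. Let $A$ be a cut with
$\{p>\beta\}\subseteq A\subseteq\{p>\alpha\}$ whose indicator is a step
function. Then the pressure $p'$ for $g+L\one_A$ satisfies
\[
\{p'>\lambda\}=\{p>\lambda\}\ \text{ for }\lambda\le\alpha,
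\qquad
\{p'>\lambda+L\}=\{p>\lambda\}\ \text{ for }\lambda\ge\beta .
\]
\end{lemma}
\begin{proof}
Adding $L$ to $p$ on a level set $\{p>\theta\}$ does not change the order
of any two values. So for $\theta\ge0$, the function
$p+L\one_{\{p>\theta\}}$ is the pressure for $g+L\one_{\{p>\theta\}}$, with
the same witness. Monotonicity gives
\[
p+L\one_{\{p>\beta\}}\le p'\le p+L\one_{\{p>\alpha\}} .
\]
Thus $p'=p$ where $p\le\alpha$ and $p'=p+L$ where $p>\beta$. At all other
sites, $\alpha<p'\le\beta+L$. Both claims follow.
\qed
\end{proof}

One such step creates a long interval that contains the pressure of few
sites. We repeat it inside that interval until no site is left. Each step
adds variation to the supply, and Lemma~\ref{lem:var} alone would let the
variation grow by a constant factor every time. We avoid this by observing
that most of the added variation is matched by level sets that move out of
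the interval and are never touched again.

Fix $0<\eps\le1$ and set
\[
L=\frac{\eps}{\Lambda+3},\qquad M=40\Lambda,\qquad
\gamma=\frac LM,\qquad\delta=\frac\gamma M .
\]
A \emph{state} consists of a step supply $g$ with $0\le g\le1$ and an
integer $j_0\ge0$ such that $g_t=0$ and $g_s>j_0\gamma+L$. Its
\emph{window} is the interval $I=(j_0\gamma,j_0\gamma+L]$. With $p$ the
pressure for $g$ and $K(\lambda)=\var(\{p>\lambda\})$, we track
\[
\mu=|\{p\in I\}|\qquad\text{and}\qquad
Z=2W+\var(g)-\int_{\R\setminus I}K(\lambda)\,d\lambda .
\]
Only sites of $X$ can have their pressure in $I$. By Lemma~\ref{lem:var}
and~\eqref{eq:bv},
\begin{equation}\label{eq:budget}
\int_IK(\lambda)\,d\lambda\le Z .
\end{equation}
The algorithm does not need to know $p$, $\mu$ or $Z$. A \emph{round}
consists of the following steps.
\begin{enumerate}
\item Compute $q$ by Lemma~\ref{lem:approx} and its lazy rounding $\psi$
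with grid $\gamma$. For $j_0\le j<j_0+M$, let $A_j$ be the cut whose inner
sites are those with $\psi>j\gamma$, and let $c_j=\var(A_j)$.
\item Call $j$ a \emph{candidate} if $j_0+3\le j\le j_0+M-4$. For each
candidate, let $\nu_j$ be the number of inner sites with
$(j-2)\gamma<q\le(j+3)\gamma$. Discard nine candidates with the largest
$\nu_j$.
\item Among the remaining $M-15$ candidates, choose $j$ to minimize
$Mc_j+(c_{j-1}+c_j+c_{j+1})$. Continue with $g'=g+L\one_{A_j}$ and $j_0'=j$.
\end{enumerate}
Since $A_j$ is a cut, $g'_t=0$ and $g'_s=g_s+L>j\gamma+L$. So we obtain a
state again, provided that $g'\le1$. We mark its quantities with a prime.

\begin{lemma}\label{lem:round}
A round yields $\mu'\le\mu/2$, $Z'\le(1+1/\Lambda)Z$ and
$\var(g')\le\var(g)+2Z$.
\end{lemma}
\begin{proof}
Let $j$ be the chosen index, $\alpha=(j-1)\gamma$ and $\beta=(j+2)\gamma$.
At an inner site, $\psi>j\gamma$ implies $q>j\gamma$ and hence $p>\alpha$.
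Likewise, $p>\beta$ implies $q>(j+1)\gamma$ and hence $\psi>j\gamma$. As
$g_t\le\alpha$ and $g_s>\beta$, Lemma~\ref{lem:raise} applies to $A_j$. The
new window $I'$ is contained in $(\alpha,\beta+L]$.

By that lemma, a site with $p'\in I'$ has $p\in(\alpha,\beta]$, so it is
counted by $\nu_j$. Every site counted for some candidate has $p\in I$,
and it is counted for at most five candidates. The nine discarded counts
are at least $\nu_j$. Hence $10\nu_j\le5\mu$, which gives $\mu'\le\mu/2$.

Let $C=\sum_{i=j_0}^{j_0+M-1}c_i$ and $c^*=c_{j-1}+c_j+c_{j+1}$. By
Lemma~\ref{lem:lazy} with $\varphi=q$ and $\varphi'=p$, the integral of $K$
over $(i\gamma,(i+1)\gamma]$ is at least $(\gamma-2\delta)c_i$.
With~\eqref{eq:budget} and the choice of $j$, we get
\begin{equation}\label{eq:choice}
\gamma C\le\frac{M}{M-2}\,Z\qquad\text{and}\qquad
Mc_j+c^*\le\frac{M+3}{M-15}\,C .
\end{equation}
Since $M\ge40$, it follows that $\var(g')-\var(g)\le M\gamma c_j\le2Z$.

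By Lemma~\ref{lem:raise}, the level sets of $p$ for
$\lambda\notin(\alpha,\beta]$ reappear as level sets of $p'$ outside $I'$.
Therefore
\[
\int_{\R\setminus I'}K'\ \ge\ \int_{\R\setminus(\alpha,\beta]}K
\ \ge\ \int_{\R\setminus I}K+(\gamma-2\delta)(C-c^*).
\]
Using~\eqref{eq:choice} and $M\ge40$ once more,
\[
Z'-Z\le\gamma(Mc_j+c^*)-(\gamma-2\delta)C
\le\gamma C\Bigl(\frac{18}{M-15}+\frac2M\Bigr)
\le\frac{40}{M}Z=\frac Z\Lambda .
\]
This proves the remaining claim.
\qed
\end{proof}

After $\Lambda$ rounds the window is empty, and $Z$ has grown only by a
constant factor.

\begin{theorem}\label{thm:algo}
Let $G$ be a network with integer times and rational capacities, and let
$0<\eps\le U$ be rational. A deterministic algorithm computes a leak $\ell$
with $|\ell|\le\eps$, a maximum flow of $G[\ell]$ and a minimum cut $S$ of
$G[\ell]$ in time polynomial in the binary input size and $U/\eps$. All
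three are given as lists of their changes, and
\[
\ch(S)\le6\,(\log_2(nT)+4)\,\frac W\eps .
\]
\end{theorem}
\begin{proof}
Start with $j_0=0$, $g_s=2L$, and $g=0$ at all other vertices. Then
$\mu\le|X|<2^\Lambda$ and $Z\le2W$. Perform $\Lambda$ rounds. Throughout,
$0\le g\le g_s\le(\Lambda+2)L<1$. By Lemma~\ref{lem:round}, we always have
$Z\le2W(1+1/\Lambda)^\Lambda\le6W$ and hence $\var(g)\le12\Lambda W$. The
values of $g$ are multiples of $L$, so $g$ has at most $12\Lambda W/L$
changes. Thus every round takes polynomial time. In the final state
$\mu<1$, so no site has its pressure in $I$.

Apply Lemma~\ref{lem:approx} to the final supply to obtain $q$ and $f$, and
let $S=\{q>j_0\gamma+L/2\}$. By~(a), $S$ equals $\{p>\lambda\}$ for every
$\lambda\in I$. In particular, it is a cut, and~\eqref{eq:budget} gives
$L\var(S)\le6W$. This is the claimed bound on $\ch(S)$. For $x\in S$ and
$y\in\bar S$ we have $q(x)-q(y)>L-2\delta\ge\delta$. So $f$ is tight for
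$S$ by~(c).

Define $\ell=\partial f$ on $X$, and extend $f$ to $G[\ell]$ by saturating
all leak edges. This restores flow conservation. Leak edges start at $s$
or end at $t$, so none of their arcs enters $S$. The extended flow is thus
tight for $S$, and both are optimal in $G[\ell]$.

It remains to bound $\ell$. The zero supply has pressure zero, so $p\ge0$
by monotonicity. A witness for $p$ sends no flow into the set
$D=\{p>g_s\}$. Hence $\int_Dp\le\int_Dg\le g_s|D|$, and $D$ is empty. So
both $p$ and $g$ take values in $[0,g_s]$. By~(a) and~(b),
\[
|\ell|\le|p-g|+2\delta\le(\Lambda+2)L+2\delta\le\eps,
\]
as required.
\qed
\end{proof}

By Proposition~\ref{prop:tight}, the bound on $\ch(S)$ is optimal up to a
factor $O(\log(nT))$. The running time cannot be made polynomial in
$\log(U/\eps)$ unless $\mathrm P=\mathrm{NP}$. Indeed, for integer
capacities the maximum flow value of $G$ is an integer. Leaks of rate
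$\eps<1/(nT)$ increase it by less than $1$, and computing it is
NP-hard~\cite{BFW}.

The upper bounds extend to piecewise constant time-dependent transit times
as used in~\cite{BFW}, where flow that enters $e$ at time $\Theta$ arrives
at time $\Theta+\tau_e(\Theta)$.

\begin{corollary}
Suppose that capacities and transit times are piecewise constant with $k$
changes in total. Then Theorem~\ref{thm:integral} and
Corollary~\ref{cor:smoothed} hold with $W$ replaced by $(2m+2k)U$, so the
bound for a common leak becomes $(4m+4k)U/\sigma$. With the same
replacement, Theorem~\ref{thm:algo} holds if all times are integers.
\end{corollary}
\begin{proof}
Replace each edge by one parallel copy for every interval on which its
transit time is constant, and close the copy outside that interval. This
preserves flows and the capacities of cuts. Each change adds at most $2U$
to the total variation of the capacities.
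\qed
\end{proof}

\subsection{Back to the Original Network}

The flow on the leak edges can be rerouted through the original graph.
This may exceed capacities slightly and may use closed edges at a small
rate. Some such relaxation is necessary unless $\mathrm P=\mathrm{NP}$.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:algo} and within the same time
bound, we can compute a flow for the capacities $u_e+\eps$ whose value is
at least the maximum flow value of $G$. It uses only the edges of $G$ and
meets flow conservation and the time horizon exactly.
\end{corollary}
\begin{proof}
Let $\dist$ denote distances with respect to transit times, ignoring
capacities. Close each edge $e=(v,w)$ at all times outside
$[\dist(s,v),\,T-\tau_e-\dist(w,t))$. No path of arcs from $s$ to $t$
within the time horizon uses $e$ at such a time, so the maximum flow value
is unchanged. Apply Theorem~\ref{thm:algo} with $\eps/(2n)$. Adding leak
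edges does not decrease the maximum flow value.

The computed leak is the net inflow on the edges of $G$. So it is nonzero
at $(v,\Theta)$ only if $\dist(s,v)\le\Theta<T-\dist(v,t)$. We can
therefore move the flow on the leak edge $(v,t)$ to a shortest path from
$v$ to $t$, starting at time $\Theta$. Likewise, we move the flow on the
leak edge $(s,v)$ to a shortest path from $s$ to $v$, arriving at time
$\Theta$. This preserves the value, flow conservation and the time
horizon. Each edge lies on at most $2n$ of these paths, and each path
carries flow at rate at most $\eps/(2n)$.
\qed
\end{proof}

Finally, a minimum cut that withstands a constant leak can be found
without changing the network at all. This is an additive counterpart of
the stable instances of Bilu and Linial~\cite{BL}.

\begin{corollary}
Let $G$ have integer times and rational capacities, and let a rational
$0<\eps<U$ be given. Suppose that some cut $S$ is minimum in both $G$ and
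$G[\eps]$. Then $\ch(S)\le2W/\eps$, and $S$ and the maximum flow value of
$G$ can be computed in time polynomial in the binary input size and
$U/\eps$.
\end{corollary}
\begin{proof}
Let $p$ be the pressure for $g_s=1$, $g_t=-1$ and $g=0$ at the inner
sites. Applying~\eqref{eq:sandwich} with $\lambda=0$ and $\lambda=\eps$
gives $\{p>0\}\subseteq S\subseteq\{p\ge\eps\}$ on $X$. So
$S=\{p>\lambda\}$ for all $0<\lambda<\eps$, and
$\eps\ch(S)\le\var(p)\le2W$. Lemma~\ref{lem:approx} with $\delta=\eps/3$
yields $S=\{q>\eps/2\}$. By the max-flow min-cut theorem for the
time-expanded network, $\capacity(S)$ is the maximum flow value.
\qed
\end{proof}

This leaves the case in which the leaks are constant and random and an
exact solution is required. Corollary~\ref{cor:smoothed} shows that the
minimum cut then has few changes in expectation. We do not know whether it
can be found in polynomial time, or whether there is also a maximum flow of
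polynomial expected complexity.

\end{document}
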